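# Factorization of the iteration mappings of viscosity splitting methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viscosity splitting method composes a forward step, a resolvent and a relaxed strict pseudocontraction. We ask which mappings are such compositions, with prescribed parameters. An affine mapping on a convex subset of a real Hilbert space is shown to be a forward-backward mapping if and only if it satisfies one explicit two-point inequality. In finite dimensions, pairs of points likewise identify the affine compositions of any two averaged steps. For all three steps they do not suffice, even for linear mappings, when the dimension is at least four and the relaxation is not at its endpoint. For nonlinear mappings in dimension at least two, no fixed number of points identifies the forward-backward mappings. An infinite family of inequalities that does identify them is given.

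**Keywords:** Averaged mapping, factorization, monotone operator, scaled relative graph, splitting algorithm.

**2020 MSC:** 47H05, 47H09, 15A23.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $X$ is a nonempty subset of $H$. For $0<\theta\le1$, a mapping $W:X\to H$ is called $\theta$-averaged if $W=(1-\theta)I+\theta N$ with $N$ nonexpansive. Put
$$q_\theta(u,v)=\|u\|^2-\|v\|^2-\frac{1-\theta}{\theta}\|u-v\|^2 .$$
Expanding the squares gives
$$q_\theta\big(u,(1-\theta)u+\theta n\big)=\theta\big(\|u\|^2-\|n\|^2\big). \tag{1.1}$$
Hence $W$ is $\theta$-averaged exactly when $q_\theta(x-y,Wx-Wy)\ge0$ for all $x,y\in X$.

Three standard sources of averaged mappings concern us; see [3].

- A mapping $A$ is inverse $\kappa$-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$. For $0<r<2\kappa$, this holds exactly when $I-rA$ is $\theta$-averaged with $\theta=r/(2\kappa)$.
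- The resolvents $J_r^B=(I+rB)^{-1}$ of maximal monotone operators $B$ are exactly the $\frac12$-averaged, or firmly nonexpansive, mappings on $H$.
- A mapping $T$ is a $\lambda$-strict pseudocontraction, $0\le\lambda<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2$. For $\lambda\le\beta<1$, this holds exactly when $T_\beta=\beta I+(1-\beta)T$ is $\tau$-averaged with $\tau=(1-\beta)/(1-\lambda)$.

Qin, Bin Dehaish and Cho [12] combined these three steps with a contraction $f$. Without its error terms, their method is
$$x_{n+1}=T_{\beta_n}J^B_{r_n}(I-r_nA)\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big).$$
Under conditions on the parameters, they obtained strong convergence to a point of $Fix(T)\cap(A+B)^{-1}(0)$ when this set is nonempty. Their estimates pass through the three factors one at a time. This leads to the question of how the composite $T_\beta J_r^B(I-rA)$ can be described without reference to its factors.

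We write $F\in\mathcal A(\theta_1,\dots,\theta_m)$ if $F:X\to H$ is the restriction of a composition $W_m\cdots W_1$, where each $W_j:H\to H$ is $\theta_j$-averaged. Thus $\mathcal A(\theta,\frac12)$ consists of the forward-backward mappings $J_r^B(I-rA)$, and $\mathcal A(\theta,\frac12,\tau)$ consists of the three-step mappings $T_\beta J_r^B(I-rA)$.

We say that $F$ *passes the $k$-point test* for a class if its restriction to every set of at most $k$ points belongs to the class. Such a mapping satisfies every inequality in $k$ points and their images that is valid throughout the class. For a single factor, the two-point test decides membership, by Kirszbraun's extension theorem.

For compositions, earlier work gives necessary conditions. Ogura and Yamada [10] and Combettes and Yamada [4] computed an averagedness constant, which is $1/(2-\theta)$ for $\mathcal A(\theta,\frac12)$. Giselsson and Moursi [8] treated more general factors. Ryu, Hannah and Yin [14] encoded all two-point information in the scaled relative graph, and determined that graph for two firmly nonexpansive factors. Huang, Ryu and Yin [9] determined it for any two averaged factors. In the terminology of [14], a class is *SRG-full* when the two-point test is also sufficient. We know of no earlier answer to this converse question for the classes above. The nearest factorization result is that of Ballantine and Johnson [2], who described products of matrices with positive definite Hermitian part, without prescribing constants for the factors.

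This paper gives the following answers, for all parameters in $(0,1)$.

1. For affine mappings on convex sets, the two-point test decides membership in $\mathcal A(\theta_1,\theta_2)$, provided $\theta_2\le\frac12$ or $\dim H<\infty$ (Theorem 2.1). This covers forward-backward mappings in every Hilbert space.
2. If $\dim H\ge4$, it does not decide membership in $\mathcal A(\theta,\frac12,\tau)$, even for linear mappings (Theorem 2.2).
3. If $\dim H\ge2$, no $k$-point test decides membership in $\mathcal A(\theta,\frac12)$, even for piecewise affine mappings on $H$ (Theorem 2.3). An infinite family of inequalities does decide it (Theorem 2.4).

The restriction $\tau<1$ in the second statement is necessary. At the endpoint $\beta=\lambda$, every nonexpansive mapping is a three-step mapping with $A=B=0$.

We need three lemmas.

**Lemma 1.1.** *A mapping $F:X\to H$ belongs to $\mathcal A(\theta_1,\dots,\theta_m)$ if and only if there are mappings $w_0=I,w_1,\dots,w_m=F$ from $X$ to $H$ such that*
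$$q_{\theta_j}(w_{j-1}x-w_{j-1}y,\;w_jx-w_jy)\ge0\qquad(x,y\in X,\ 1\le j\le m).$$

*Proof.* For necessity, take the partial compositions. Conversely, $q_\theta(0,v)\ge0$ forces $v=0$. So $w_{j-1}x\mapsto w_jx$ is well defined and $\theta_j$-averaged on $w_{j-1}(X)$. Kirszbraun's theorem extends its nonexpansive part to $H$. □

Since $q_{1/2}(w,v)=2\langle w-v,v\rangle$, we have $F\in\mathcal A(\theta,\frac12)$ if and only if some nonexpansive $N:X\to H$ satisfies
$$\big\langle(1-\theta)(x-y)+\theta(Nx-Ny)-(Fx-Fy),\,Fx-Fy\big\rangle\ge0\qquad(x,y\in X). \tag{1.2}$$
Maximizing over $Nx-Ny$ shows that the two-point test for this class is
$$\|Fx-Fy\|^2\le(1-\theta)\langle x-y,Fx-Fy\rangle+\theta\|x-y\|\,\|Fx-Fy\|. \tag{1.3}$$

**Lemma 1.2** ([6]). *Let a family of real-valued, concave, upper semicontinuous functions be given on a nonempty compact convex subset of a Hausdorff topological vector space. If every finite combination of them with nonnegative coefficients has a nonnegative maximum, then all of them are nonnegative at some common point.*

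The next lemma replaces a pointwise choice by a linear one. For matrices and $\sigma=0$, it also follows from the representation of matrix polynomials that are nonnegative on a half-line [5], and it is related to Ando's theorem on the numerical radius [1]. A *linear contraction* means a linear mapping of norm at most one.

**Lemma 1.3.** *Let $Z$ be a linear subspace of $H$, let $Y:Z\to H$ be linear, let $S$ be a quadratic form on $Z$, and put*
$$g(v,n)=\sigma\|n\|^2+2\langle n,Yv\rangle+S(v).$$
*Assume that $\sigma\le0$ or $\dim H<\infty$. Suppose that for each $v\in Z$ there is $n\in H$ with $\|n\|\le\|v\|$ and $g(v,n)\ge0$. Then some linear contraction $N:Z\to H$ satisfies $g(v,Nv)\ge0$ for all $v\in Z$.*

*Proof.* We use the following observation twice. Let $R$ be a linear mapping from a finite-dimensional inner product space to $H$, with polar decomposition $R=UQ$. If $N$ maximizes $\operatorname{tr}(N^*R)$ among linear contractions, then
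$$R=NQ,\qquad N\text{ is isometric on }\operatorname{ran}Q. \tag{1.4}$$
Indeed, in an orthonormal eigenbasis $(h_k)$ of $Q$ with eigenvalues $s_k$, the trace is $\sum s_k\langle Nh_k,Uh_k\rangle$. Maximality therefore forces $N=U$ on $\operatorname{ran}Q$.

*Case $\sigma\le0$.* The linear contractions from $Z$ to $H$ form a compact convex set for pointwise weak convergence. Each function $N\mapsto g(v,Nv)$ is concave and upper semicontinuous. By Lemma 1.2 and homogeneity, it suffices to show that
$$\max_N\sum_{i=1}^m g(v_i,Nv_i)\ge0\qquad(v_1,\dots,v_m\in Z).$$

Let $N$ be a maximizer. On $Z_0=\operatorname{span}\{v_i\}$, define $G=\sigma N+Y$ and the positive definite operator $P=\sum v_i\otimes v_i$. Every linear contraction on $Z_0$ extends to $Z$. Hence, by first-order optimality, $N|_{Z_0}$ maximizes
$$N'\mapsto\sum_i\langle N'v_i,Gv_i\rangle=\operatorname{tr}(N'^*GP).$$
So (1.4) holds with $R=GP$.

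Let $(e_j)$ be an orthonormal eigenbasis of $P^{-1/2}QP^{-1/2}$, with eigenvalues $d_j\ge0$, and put $u_j=P^{1/2}e_j$. Then
$$\sum_ju_j\otimes u_j=P,\qquad QP^{-1}u_j=d_ju_j,\qquad Gu_j=NQP^{-1}u_j=d_jNu_j.$$
If $d_j>0$, then $u_j\in\operatorname{ran}Q$ and $\|Nu_j\|=\|u_j\|$. In every case, therefore,
$$\langle Gu_j,n-Nu_j\rangle\le0\qquad\text{whenever }\|n\|\le\|u_j\|.$$
The vector $2Gu_j$ is the gradient of the concave function $g(u_j,\cdot)$ at $Nu_j$. Thus $Nu_j$ maximizes that function on the ball of radius $\|u_j\|$, and $g(u_j,Nu_j)\ge0$.

Finally, $v\mapsto g(v,Nv)$ is a quadratic form and $\sum v_i\otimes v_i=\sum u_j\otimes u_j$. It follows that
$$\sum_ig(v_i,Nv_i)=\sum_jg(u_j,Nu_j)\ge0.$$

*Case $\sigma>0$ and $\dim H<\infty$.* The first case applies to
$$\tilde g(v,n)=\sigma\|v\|^2+2\langle n,Yv\rangle+S(v)$$
and gives a linear contraction $N_0$ with $\tilde g(v,N_0v)\ge0$. It suffices to replace $N_0$ by an isometry, for which $g$ and $\tilde g$ agree.

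Given $\varepsilon>0$, choose an injective linear $Y_\varepsilon:Z\to H$ with $\|Y_\varepsilon-Y\|\le\varepsilon$. Let $M(N)$ be the symmetric operator on $Z$ with quadratic form
$$(\sigma+3\varepsilon)\|v\|^2+2\langle Nv,Y_\varepsilon v\rangle+S(v).$$
Then $M(N_0)$ is positive definite. Let $N_\varepsilon$ maximize $\det M(N)$ among linear contractions with $M(N)\ge0$. The operator $P=M(N_\varepsilon)^{-1}$ is positive definite.

Differentiating $\log\det M$ shows that $N_\varepsilon$ maximizes $\operatorname{tr}(N^*Y_\varepsilon P)$ among all linear contractions. Since $Y_\varepsilon P$ is injective, (1.4) makes $N_\varepsilon$ an isometry. Any cluster point of $N_\varepsilon$ as $\varepsilon\to0$ is an isometry $N$ with $\tilde g(v,Nv)\ge0$ for all $v$. □

## 2. Main results

**Theorem 2.1.** *Let $\theta_1,\theta_2\in(0,1)$, and assume that $\theta_2\le\frac12$ or $\dim H<\infty$. Let $C\subset H$ be nonempty and convex, and let $F:C\to H$ be affine. Then $F\in\mathcal A(\theta_1,\theta_2)$ if and only if $F$ passes the two-point test for this class. In that case both factors can be chosen affine.*

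*In particular, let $H$ be arbitrary and $0<r<2\kappa$. Then $F=J_r^B(I-rA)$ on $C$, for some inverse $\kappa$-strongly monotone $A$ and some maximal monotone $B$, if and only if (1.3) holds on $C$ with $\theta=r/(2\kappa)$.*

*Proof.* Only sufficiency needs proof. Let $Z=\operatorname{span}(C-C)$, and let $L:Z\to H$ be the linear part of $F$. Put
$$g(v,n)=q_{\theta_2}\big((1-\theta_1)v+\theta_1n,\,Lv\big).$$
This has the form required in Lemma 1.3, with $\sigma=\theta_1^2(2\theta_2-1)/\theta_2$.

By convexity, every $v\in Z$ is a multiple of an element of $C-C$. So the two-point test provides an $n$ with $\|n\|\le\|v\|$ and $g(v,n)\ge0$. Let $N$ be given by Lemma 1.3. Extend it to a linear contraction on $H$, first by continuity and then by zero on $Z^\perp$.

Put $W_1=(1-\theta_1)I+\theta_1N$. By (1.1), the rule
$$W_1v\mapsto\theta_2^{-1}\big(Lv-(1-\theta_2)W_1v\big)$$
defines a linear contraction on $W_1(Z)$. Extend it to a linear contraction $N'$ on $H$. Then $L=((1-\theta_2)I+\theta_2N')W_1$ on $Z$. Adding a constant to the outer factor keeps it $\theta_2$-averaged and gives the factorization of $F$. □

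We next add the third step.

**Theorem 2.2.** *Let $\theta,\tau\in(0,1)$ and $\dim H\ge4$. There is a bounded linear operator on $H$ that passes the two-point test for $\mathcal A(\theta,\frac12,\tau)$ but fails the four-point test. In particular, it is not a three-step mapping with these parameters, even if nonlinear factors are allowed.*

*Proof.* Put $(\theta_1,\theta_2,\theta_3)=(\theta,\frac12,\tau)$. Call a quadruple $(w_0,w_1,w_2,w_3)$ in a real Hilbert space a *chain* if $q_{\theta_j}(w_{j-1},w_j)\ge0$ for $j=1,2,3$. Define
$$\gamma(u,v)=\big(\|u\|^2,\langle u,v\rangle,\|v\|^2\big),\qquad \mathcal K=\{\gamma(w_0,w_3):(w_j)\text{ is a chain}\}.$$
Coordinates of this kind connect scaled relative graphs with numerical ranges in [11].

Scaling and orthogonal sums show that $\mathcal K$ is a convex cone. A chain spans at most four dimensions, so any $u,v\in H$ with $\gamma(u,v)\in\mathcal K$ are the ends of a chain in $H$. By Lemma 1.1, a linear $F$ passes the two-point test if and only if $\gamma(v,Fv)\in\mathcal K$ for all $v$.

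We shall construct two linear operators that pass the two-point test and cannot both pass the four-point test.

*Step 1. Chains determined by their ends.* We start from the chains in $\mathbb C=\mathbb R^2$ that arise at the boundary of a product of discs; compare [7]. For small $\chi\ge0$, put
$$\psi_j=\arcsin\Big(\frac{\theta_j\sin\chi}{1-\theta_j}\Big),\qquad \rho_j=(1-\theta_j)\cos\psi_j+\theta_j\cos\chi.$$
Then $\psi_2=\chi$, and
$$z_j:=\rho_je^{i\psi_j}=1-\theta_j+\theta_je^{i(\psi_j+\chi)}. \tag{2.1}$$
Let $\omega_0=1$ and $\omega_j=z_j\omega_{j-1}$. By (1.1), $q_{\theta_j}(\omega_{j-1},\omega_j)=0$. By (2.1), the gradients of $q_{\theta_j}$ at this pair, in its first and second arguments, are
$$2\rho_je^{i\chi}\omega_{j-1}\qquad\text{and}\qquad-2\rho_j^{-1}e^{i\chi}\omega_j.$$

Set $m_1=1$ and $m_{j+1}=m_j/(\rho_j\rho_{j+1})$, and define
$$Q_\chi(w_0,\dots,w_3)=\sum_{j=1}^3m_j\,q_{\theta_j}(w_{j-1},w_j).$$
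At $(\omega_j)$, the form $Q_\chi$ vanishes, and so do its gradients in $w_1$ and $w_2$. For $\chi=0$,
$$Q_0=\|w_0\|^2-\|w_3\|^2-\sum_j\frac{1-\theta_j}{\theta_j}\|w_{j-1}-w_j\|^2.$$
The $2\times2$ coefficient block of $Q_0$ in $(w_1,w_2)$ is negative definite, and this persists for small $\chi$. Completing the square gives, in every real Hilbert space,
$$Q_\chi=\ell_\chi\big(\gamma(w_0,w_3)\big)-R_\chi(w_1-\hat w_1,\,w_2-\hat w_2).$$
Here $\ell_\chi$ is a linear functional on $\mathbb R^3$, the form $R_\chi$ is positive definite, and $\hat w_1,\hat w_2$ are real linear combinations of $w_0,w_3$ with coefficients independent of the vectors. Write
$$\hat w_1=(1-\theta)w_0+\theta(a_\chi w_0+b_\chi w_3).$$

Since $Q_\chi\ge0$ on chains, $\ell_\chi\ge0$ on $\mathcal K$. A chain with $\ell_\chi(\gamma(w_0,w_3))=0$ must have $w_1=\hat w_1$ and $q_\theta(w_0,w_1)=0$. That is,
$$w_1=(1-\theta)w_0+\theta n,\qquad n=a_\chi w_0+b_\chi w_3,\qquad\|n\|=\|w_0\|. \tag{2.2}$$
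By stationarity, $(\omega_j)$ is such a chain. Hence $e^{i(\psi_1+\chi)}=a_\chi+b_\chi\omega_3$.

For small $\chi>0$, the argument $\psi=\psi_1+\chi+\psi_3$ of $\omega_3$ lies in $(0,\pi)$. Take imaginary parts in the last equation, before and after multiplication by $e^{-i\psi}$. Using $\theta\sin(\psi_1+\chi)=\rho_1\sin\psi_1$, we obtain
$$a_\chi=\frac{\sin\psi_3}{\sin\psi},\qquad b_\chi=\frac{\sin\psi_1}{\theta\rho_2\rho_3\sin\psi},\qquad \frac{a_\chi}{b_\chi}=\frac{\tau(1-\theta)}{1-\tau}\rho_2\rho_3.$$
The last quantity is strictly decreasing in $\chi$.

Fix two distinct small positive values $\chi_1,\chi_2$. For $j=1,2$, let $\ell_j,a_j,b_j,\zeta_j$ denote the values of $\ell_\chi,a_\chi,b_\chi,\omega_3$ at $\chi_j$, and put $p_j=\gamma(1,\zeta_j)$. Then
$$\operatorname{Im}\zeta_j>0,\qquad\ell_j(p_j)=0,\qquad a_1b_2\ne a_2b_1. \tag{2.3}$$

Moreover, $\ell_2(p_1)>0$. Otherwise (2.2) would give $a_1+b_1\zeta_1=a_2+b_2\zeta_1$, and so $(a_1,b_1)=(a_2,b_2)$. Likewise $\ell_1(p_2)>0$. Choose a nonzero $p_0\in\ker\ell_1\cap\ker\ell_2$. Then $p_0,p_1,p_2$ form a basis of $\mathbb R^3$.

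*Step 2. A quadratic family inside $\mathcal K$.* We claim that, for all small $\varepsilon>0$,
$$|\xi|^2p_1+|\eta|^2p_2+2\varepsilon\operatorname{Re}(\xi\bar\eta)\,p_0\in\mathcal K\qquad(\xi,\eta\in\mathbb C). \tag{2.4}$$

In the chain belonging to $\chi_1$, keep $z_1,z_3$ and replace $z_2$ by $(1+e^{i(2\chi_1+s)})/2$. This gives chains from $1$ to points $\zeta(s)$, with $\zeta(0)=\zeta_1$ and $\zeta'(0)\ne0$. Write
$$\gamma(1,\zeta(s))=c_0(s)p_0+c_1(s)p_1+c_2(s)p_2.$$
Applying $\ell_1$ gives $c_2(s)\ge0=c_2(0)$, so $c_2(s)=O(s^2)$.

The mapping $\zeta\mapsto(\operatorname{Re}\zeta,|\zeta|^2)$ is a local diffeomorphism off the real axis. Therefore the derivative of $\gamma(1,\zeta(s))$ at $0$ is nonzero. Its first entry is zero, so it is not a multiple of $p_1$. It follows that $c_0'(0)\ne0$.

Divide by $c_1(s)$ and add nonnegative multiples of $p_2$. We obtain $t_0,c>0$ such that
$$p_1+tp_0+t'p_2\in\mathcal K\qquad(|t|\le t_0,\ t'\ge ct^2).$$
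This proves (2.4) for $|\eta|\le|\xi|$, provided $2\varepsilon\le t_0$ and $4c\varepsilon^2\le1$. Exchanging $\chi_1$ and $\chi_2$ handles $|\xi|\le|\eta|$.

*Step 3. Two operators.* Write $p_j=(p_j^0,p_j^1,p_j^2)$, and put
$$G_k=\begin{pmatrix}p_1^k&\varepsilon p_0^k\\ \varepsilon p_0^k&p_2^k\end{pmatrix}\quad(k=0,1,2),\qquad D=\operatorname{diag}(\zeta_1,\zeta_2).$$
Consider the mapping $F\mapsto(\frac12(F+F^*),F^*F)$ from complex $2\times2$ matrices to pairs of Hermitian matrices. Both spaces have real dimension eight. A matrix $\Delta$ in the kernel of its derivative at $D$ satisfies $\Delta^*=-\Delta$ and $D^*\Delta=\Delta D$. Since $\bar\zeta_j\ne\zeta_l$ for all $j,l$, this forces $\Delta=0$.

At $\varepsilon=0$ we have $G_0=I$, and $(G_1,G_2)$ is the image of $D$. For small $\varepsilon>0$, the inverse function theorem therefore gives a matrix $F$ near $D$, with no real eigenvalue, such that
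$$\tfrac12(F+F^*)=G_0^{-1/2}G_1G_0^{-1/2},\qquad F^*F=G_0^{-1/2}G_2G_0^{-1/2}.$$

Regard $\mathbb C^2$ as a real Hilbert space, and let $x_1,x_2$ be the columns of $G_0^{1/2}$. For $v=\xi x_1+\eta x_2$, the triple $\gamma(v,Fv)$ is the expression in (2.4). In particular, $\gamma(x_j,Fx_j)=p_j$.

Neither $x_1$ nor $x_2$ is an eigenvector of $F$. For suppose that $Fx_j=\zeta x_j$. Then $(\zeta I-F^*)(\zeta I-F)x_j=0$. Taking the complex inner product with the other column gives
$$p_0^0\zeta^2-2p_0^1\zeta+p_0^2=0.$$
Since $p_0$ is real and $\zeta$ is not, $p_0$ is then a multiple of $(1,\operatorname{Re}\zeta,|\zeta|^2)=p_j$. This contradicts Step 1.

Choose a complex orthonormal basis in which $F$ is triangular, and define $F'$ in that basis:
$$F=\begin{pmatrix}\mu_1&\nu\\0&\mu_2\end{pmatrix},\qquad F'=\begin{pmatrix}\mu_1&\nu\\0&\bar\mu_2\end{pmatrix}.$$
Then $\gamma(v,F'v)=\gamma(v,Fv)$ for all $v$. The difference $S=F-F'=\operatorname{diag}(0,2i\operatorname{Im}\mu_2)$ is skew and nonzero. Both $x_1$ and $x_2$ have nonzero second coordinate in this basis, because neither is an eigenvector. After multiplying $x_1$ by a complex number of modulus one, we may therefore assume that
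$$\langle Sx_1,x_2\rangle\ne0 \tag{2.5}$$
for the real inner product. This does not change $\gamma(x_1,Fx_1)$.

Embed $\mathbb C^2$ in $H$, and extend $F$ and $F'$ by zero on its orthogonal complement. Since $(v,v,0,0)$ is always a chain, both extensions pass the two-point test.

*Step 4. One of them fails the four-point test.* Suppose that $\Phi\in\{F,F'\}$ agrees with a three-step mapping on $\{0,x_1,x_2,-x_2\}$. Let $(1-\theta)I+\theta N$ be its first factor. Applying (2.2) to the increments from $0$ gives
$$Nx_1-N0=n_1,\qquad N(\pm x_2)-N0=\pm n_2,$$
where $n_j=a_jx_j+b_j\Phi x_j$ and $\|n_j\|=\|x_j\|$. Nonexpansiveness gives $\|n_1\pm n_2\|\le\|x_1\pm x_2\|$ for both signs. Hence
$$\langle a_1x_1+b_1\Phi x_1,\;a_2x_2+b_2\Phi x_2\rangle=\langle x_1,x_2\rangle.$$

If this held for both $F$ and $F'$, we could subtract the two identities. Since $F^*F=F'^*F'$ and $S$ is skew, the result would be
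$$(a_2b_1-a_1b_2)\langle Sx_1,x_2\rangle=0.$$
This contradicts (2.3) and (2.5). □

We return to two steps and drop the assumption that $F$ is affine.

**Theorem 2.3.** *Let $\theta\in(0,1)$, $\dim H\ge2$ and $k\ge2$. There is a continuous piecewise affine mapping $F:H\to H$ that passes the $k$-point test for $\mathcal A(\theta,\frac12)$ but does not belong to this class.*

*Proof.* The construction uses parallel layers, like the laminates of the calculus of variations. Put $a=1-\theta$ and $s=a\theta$. Fix orthonormal vectors $e_1,e_2$, and write $\xi=\langle x,e_1\rangle$ and $\eta=\langle x,e_2\rangle$. Define
$$Kx=\xi e_2-\eta e_1,\qquad h(t)=\min\{1,\max\{0,t\}\},$$
$$g_1=e_2,\qquad g_2=\theta e_1,\qquad g_3=(I+sK)^{-1}(\theta e_1+ae_2).$$
Then $\|g_j\|\le1$, and
$$\langle g_3,e_1\rangle=\theta\,\frac{1+a^2}{1+a^2\theta^2}>\theta. \tag{2.6}$$

*Step 1. Single layers.* Put $F_jx=ax+h(\eta)(g_j-ae_2)$ for $j=1,2,3$. Each $F_j$ satisfies (1.2), with the respective nonexpansive mappings
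$$N_1x=h(\eta)e_2,\qquad N_2x=h(\eta)e_1,\qquad N_3x=\big((1+a^2)h(\eta)-a^2\eta\big)e_1+a^2\xi e_2.$$
Indeed, $ax+\theta N_jx-F_jx$ equals $0$, $ah(\eta)e_2$ and $sKF_3x$, respectively. For $j=2$, both $h(\eta)$ and $\langle F_2x,e_2\rangle=a(\eta-h(\eta))$ are nondecreasing in $\eta$. For $j=3$, the operator $K$ is skew.

For a number $M>1$ to be chosen in Step 3, define
$$Fx=ax+\sum_{j=1}^3h(\eta-jM)(g_j-ae_2).$$

*Step 2. $F$ is not a forward-backward mapping.* Suppose that a nonexpansive $N$ satisfies (1.2). The plane $\Pi=\operatorname{span}\{e_1,e_2\}$ is invariant under $F$. After restricting $N$ to $\Pi$ and projecting its values onto $\Pi$, we may work in this plane.

On the strip $jM<\eta<jM+1$, the linear part $L_j$ of $F$ is given by $L_je_1=ae_1$ and $L_je_2=g_j$. By Rademacher's theorem and (1.2), at almost every point of the strip the derivative $D$ of $N$ exists and satisfies
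$$\|D\|\le1,\qquad\langle(aI+\theta D-L_j)v,\,L_jv\rangle\ge0\quad(v\in\Pi). \tag{2.7}$$
These conditions define a compact convex set of matrices. So they also hold for the mean $D_{j,n}$ of the derivative over $[0,n]\times[jM,jM+1]$.

Integrating in $\xi$ and using nonexpansiveness, we find
$$D_{j,n}e_1=\frac{N(ne_1)-N0}{n}+O(1/n).$$
Passing to a subsequence gives matrices $D_1,D_2,D_3$ satisfying (2.7) for $j=1,2,3$, with a common first column $d=D_je_1$.

Take $v=e_2$ in (2.7). For $j=1$ we obtain $\langle D_1e_2,e_2\rangle\ge1$, so $D_1^*e_2=e_2$ and $d\perp e_2$. For $j=2$ we obtain $\langle D_2e_2,e_1\rangle\ge1$, so $D_2^*e_1=e_2$ and $d\perp e_1$. Hence $d=0$.

For $j=3$ and $v=te_1+e_2$, condition (2.7) now reads
$$\langle ae_2+\theta D_3e_2-g_3,\;ate_1+g_3\rangle\ge0\qquad(t\in\mathbb R).$$
The coefficient of $t$ must vanish. Thus $\langle g_3,e_1\rangle=\theta\langle D_3e_2,e_1\rangle\le\theta$, contrary to (2.6).

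*Step 3. The $k$-point test.* The inequalities
$$\|n\|\le\|v\|,\qquad\langle av+\theta n-u,u\rangle\ge0 \tag{2.8}$$
are strict at $n=v/2$ and $u=av$, uniformly over unit vectors $v$. So there is $\delta\in(0,1)$, depending only on $\theta$, such that (2.8) holds whenever
$$\|n-v/2\|\le\delta\|v\|\qquad\text{and}\qquad\|u-av\|\le\delta\|v\|.$$
Put $\Lambda=6/\delta$ and $M=\Lambda^{k^2}+1$.

Let $X$ have at most $k$ points. One of the intervals $(\Lambda^j,\Lambda^{j+1}]$, $0\le j<k^2$, contains no distance between points of $X$. Let $l$ be its left endpoint. Since $\Lambda>2$, the relation $\|x-y\|\le l$ is an equivalence relation on $X$.

Each class has diameter less than $M-1$, so at most one of the functions $h(\eta-jM)$ is nonconstant on it. On that class, $F$ agrees with one of $F_1,F_2,F_3$, up to translations of the argument and the value. Step 1 provides a nonexpansive $N$ on the class satisfying (1.2). Add a constant so that $Nx_0=x_0/2$ at one point $x_0$ of the class.

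Doing this for every class defines $N$ on $X$, with $\|Nx-x/2\|\le3l/2$. If $x$ and $y$ lie in different classes, then $\delta\|x-y\|>6l\ge6$, whereas
$$\big\|Nx-Ny-\tfrac12(x-y)\big\|\le3l,\qquad\|Fx-Fy-a(x-y)\|\le6.$$
So (2.8) holds for their increments. Thus $N$ is nonexpansive and satisfies (1.2) on all of $X$. □

An exact description of the nonlinear forward-backward mappings by inequalities must therefore involve arbitrarily many points, as Rockafellar's description of subdifferentials does [13]. Convex duality supplies one.

**Theorem 2.4.** *Let $\theta\in(0,1)$ and $F:X\to H$. Then $F\in\mathcal A(\theta,\frac12)$ if and only if*
$$\sum_{i<j}p_{ij}\Big(\|Fx_i-Fx_j\|^2-(1-\theta)\langle x_i-x_j,Fx_i-Fx_j\rangle\Big)\le\theta\sum_{i<j}\|u_{ij}\|\,\|x_i-x_j\| \tag{2.9}$$
*for all distinct $x_1,\dots,x_m\in X$, all numbers $p_{ij}=p_{ji}\ge0$, and all vectors $u_{ij}=-u_{ji}\in H$ such that*
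$$\sum_ju_{ij}=\sum_jp_{ij}(Fx_i-Fx_j)\qquad(1\le i\le m). \tag{2.10}$$

*Proof.* Condition (2.10) is equivalent to the identity
$$\sum_{i<j}p_{ij}\langle n_i-n_j,Fx_i-Fx_j\rangle=\sum_{i<j}\langle n_i-n_j,u_{ij}\rangle\qquad(n_1,\dots,n_m\in H). \tag{2.11}$$
If $N$ satisfies (1.2), sum those inequalities with weights $p_{ij}$ and use (2.11) with $n_i=Nx_i$. This gives (2.9).

Conversely, assume (2.9). The nonexpansive mappings $N:X\to H$ that vanish at a chosen point of $X$ form a compact convex set for pointwise weak convergence. The left side of (1.2) is continuous and affine in $N$.

Fix points $x_i$ and weights $p_{ij}$. Give the space of families $(v_{ij})_{i<j}$ in $H$ the norm $\max\|v_{ij}\|/\|x_i-x_j\|$. The left side of (2.11) is a linear functional on the subspace of families $(n_i-n_j)$. Let $\mu$ be its norm. By Kirszbraun's theorem,
$$\mu=\max_N\sum_{i<j}p_{ij}\langle Nx_i-Nx_j,Fx_i-Fx_j\rangle.$$

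A Hahn–Banach extension is represented by vectors $u_{ij}$ that satisfy (2.11) and $\sum_{i<j}\|u_{ij}\|\|x_i-x_j\|=\mu$. So (2.9) says that the weighted sum of the left sides of (1.2) has a nonnegative maximum. Lemma 1.2 gives a single $N$ satisfying (1.2) for all pairs. □

We finish with two consequences of Theorem 2.1.

**Corollary 2.5.** *Let $\theta_1,\theta_2\in(0,1)$, and assume that $\dim H<\infty$ or $\theta_1,\theta_2\le\frac12$. An affine mapping on a nonempty convex set belongs to $\mathcal A(\theta_1,\theta_2)$ if and only if it belongs to $\mathcal A(\theta_2,\theta_1)$.*

*Proof.* By Theorem 2.1, it suffices to show that the two classes have the same two-point test. Suppose that $q_{\theta_1}(u,w)\ge0$ and $q_{\theta_2}(w,v)\ge0$, with $u\ne0$. For $v=0$, such a $w$ exists exactly when $\max\{\theta_1,\theta_2\}\ge\frac12$, which is a symmetric condition.

If $v\ne0$, then $w\ne0$. Let $R$ be an orthogonal involution exchanging $u/\|u\|$ and $v/\|v\|$, and put $w'=\|u\|\|v\|\|w\|^{-2}Rw$. With $\gamma$ as in the proof of Theorem 2.2,
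$$\gamma(u,w')=\frac{\|u\|^2}{\|w\|^2}\gamma(w,v),\qquad\gamma(w',v)=\frac{\|v\|^2}{\|w\|^2}\gamma(u,w).$$
Hence $q_{\theta_2}(u,w')\ge0$ and $q_{\theta_1}(w',v)\ge0$. □

For example, every affine forward-backward mapping on $\mathbb R^n$ can be rewritten as $(I-rA')J_r^{B'}$ with the same $r$ and $\kappa$.

The affine hypothesis cannot be dropped from Corollary 2.5. For $\theta<\frac12$, the mapping $(\xi,\eta)\mapsto((1-\theta)\xi,\theta|\xi|)$ belongs to $\mathcal A(\frac12,\theta)$ and has a closed nonconvex range. On the other hand, a $\theta$-averaged mapping on $H$ is then surjective, by the contraction principle. So a member of $\mathcal A(\theta,\frac12)$ defined on $H$ has the domain of $B$ as its range, and this set has convex closure [3].

**Corollary 2.6.** *A bounded linear operator $L$ on $H$ is a product of two firmly nonexpansive linear operators if and only if*
$$2\|Lv\|^2\le\langle Lv,v\rangle+\|Lv\|\,\|v\|\qquad(v\in H).$$
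*In particular, suppose that $L\ne0$ and that $\|(I+tL)^{-1}\|\le M$ for all $t>0$. Then $cL$ is such a product for*
$$c=\frac{1-\sqrt{1-M^{-2}}}{2\|L\|}.$$

*Proof.* The first statement is Theorem 2.1 with $\theta_1=\theta_2=\frac12$, whose proof gives linear factors for a linear mapping. For the second, minimizing $\|v+tLv\|$ over $t>0$ shows that
$$\langle Lv,v\rangle\ge-\sqrt{1-M^{-2}}\,\|Lv\|\,\|v\|.$$
Therefore $\langle Lv,v\rangle+\|Lv\|\|v\|\ge2c\|L\|\|Lv\|\|v\|\ge2c\|Lv\|^2$, which is the required inequality for $cL$. □

Thus every bounded operator satisfying this resolvent bound is a product of two bounded monotone operators, with norm bounds that do not depend on the dimension.
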